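# Selection Learning on a Random Landscape: A Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether selection learning with Bernoulli distributions, started from the uniform distribution, finds the maximum of a random function. The values of the function are independent Gaussian variables, and selection is of Boltzmann type with a fixed parameter $\beta$. The answer changes at $\beta=\sqrt{(\log 2)/2}$, half the value at which the Boltzmann distribution concentrates on the best strings. Above this threshold, the dynamical system converges to the global optimum with probability tending to one. Below it, the system ends on strings of value at most $(2\beta+o(1))n$, where $n$ is the string length. We prove the second statement for a system with very small margins and a very small random perturbation of the initial point. We also prove it, without either modification, for every discretization with subexponentially many steps.

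## 1 Introduction

Algorithms such as REINFORCE from Williams [18] and PBIL from Baluja and Caruana [2] search for a good binary string by moving a Bernoulli distribution. Berny [3] derived both from gradient dynamical systems and analyzed the stability of vertices; see also González, Lozano and Larrañaga [7]. Global convergence has been studied for linear and related functions [9, 16], and for Boltzmann selection with a distribution that factorizes according to the function [13] (see [11] for a review). Berny closes his paper by asking when the Bernoulli system reaches the global optimum, and he expects the answer to involve the regularity of the landscape.

In this paper, we put the question for a landscape with no regularity, the random energy model of Derrida [5]. Its maximum is close to $\beta_c n$, where $\beta_c=\sqrt{2\log 2}$. For $\beta<\beta_c$, Boltzmann selection applied to the uniform distribution gives the optimum a weight of only $\exp(-(\beta_c-\beta)^2n/2+o(n))$, and the system sees only the $n$ marginals of the selected distribution. We show that it nevertheless converges to the exact optimum as soon as $\beta>\beta_c/2$, and that $\beta_c/2$ is the threshold.

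The closest result we know is static. Bovier, Kurkova and Löwe [4] proved that $\beta_c/2$ is where the fluctuations of the partition function stop being Gaussian and become driven by the extreme values. Neher et al. [14] relate the same model to selection and recombination, for a different, finite population dynamics. Neither work concerns the limit of the Bernoulli system. We borrow two techniques. The comparison of Gaussian laws in Section 4 comes from lower bounds for adaptive measurements [1, 15], with a truncated likelihood ratio as in [17]. The comparison of two trajectories near a saddle in Section 5.4 comes from Jin et al. [10].

Section 2 gives the framework and the main theorem. Section 3 treats strong selection. Section 4 bounds what any method can find from expectations of $e^{\beta f}$. Section 5 treats weak selection, by showing that subexponentially many expectations suffice to locate the end of the trajectory. Section 6 discusses what remains open.

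## 2 Statistical Framework

### 2.1 Introduction and Notations

Let $S=\{-1,1\}^n$. We replace the probability vector $v$ by $p=2v-1$, so that the Bernoulli distribution is
$$\mu_p(x)=\prod_{i=1}^n\frac{1+p_ix_i}{2}.$$
We also use this formula for complex $p$. The values $f(x)$, $x\in S$, are independent with law $\mathcal N(0,n)$, and $x^*$ is the maximizer. It is classical that $f(x^*)/n\to\beta_c$ in probability.

We fix $\beta>0$ and set
$$g=e^{\beta f},\qquad \bar g=\boldsymbol E\,g(x)=e^{\beta^2n/2},\qquad J(p)=\sum_{x\in S}\mu_p(x)g(x).$$
The criterion $J$ is affine in each $p_i$. With $\xi_i(x)=x_i/(1+p_ix_i)$, we have, for $i\ne j$,
$$\partial_iJ=\sum_x\mu_p(x)g(x)\xi_i(x),\qquad \partial_{ij}J=\sum_x\mu_p(x)g(x)\xi_i(x)\xi_j(x).\tag{1}$$

An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Inequalities are stated for large $n$. The constants $C$ and $c$, and those implied by $O(\cdot)$, do not depend on $n$. Auxiliary symbols are local to each section.

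### 2.2 Dynamical System

Let $\nu=g\mu_p/J$ be the distribution after selection. The Boltzmann system of [3] is $p'=\boldsymbol E_\nu(x)-p$, that is $p_i'=(1-p_i^2)\,\partial_i\log J$. Multiplying the field by $J$ does not change the orbits. We also allow margins, as is customary for these algorithms [11], by moving the poles from $\pm1$ to $\pm\lambda$:
$$p_i'=(\lambda^2-p_i^2)\,\partial_iJ,\qquad \lambda=1-\kappa,\quad 0\le\kappa\le 2/n.\tag{2}$$
Berny's system is the case $\kappa=0$. The box $\Delta=[-\lambda,\lambda]^n$ is invariant and $J$ is nondecreasing along solutions.

We will use two standard changes of variables for replicator equations [8]. If $p_i=\lambda\sin\phi_i$, then (2) is the Euclidean gradient system of $\tilde J(\phi)=J(p)$. If $p_i=\lambda\tanh\theta_i$, then $\theta_i'=\lambda\,\partial_iJ$. This does not depend on $\theta_i$, so the flow preserves the volume $d\theta$.

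### 2.3 The Threshold

**Theorem 1.**

*(a) Let $\beta>\beta_c/2$. W.h.p., every solution of (2) with $\|p(0)\|_\infty\le n^{-2}$ converges to $\lambda x^*$.*

*(b) Let $\beta<\beta_c/2$ and $\varepsilon>0$. Let $p(0)$ be uniform in $[-r_0,r_0]^n$ and independent of $f$, where $0<r_0\le n^{-2}$. Assume that $\kappa>0$, $\log(1/\kappa)=o(n)$ and $\log\log(1/r_0)=o(n)$. W.h.p., for all sufficiently large $t$,*
$$\mu_{p(t)}\{x: f(x)\ge(2\beta+\varepsilon)n\}\le4^{-n}.$$

Since $\mu_{\lambda x^*}(x^*)\ge1/4$, part (b) with $\varepsilon<\beta_c-2\beta$ excludes convergence to the optimum.

## 3 Strong Selection

### 3.1 Introduction and Notations

We prove Theorem 1(a). Sort the strings as $x^1=x^*,x^2,\dots$ by decreasing value and let $c_k=g(x^k)/g(x^1)$. The ordering is uniform and independent of $(c_k)$. Choose $\alpha\in(1,2)$ with $\alpha\beta>\beta_c$, and let $\gamma=1/\alpha-1/2$.

If the constant $L$ is large enough, then with probability as close to one as we wish,
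$$c_2\le1-1/L,\qquad \sum_kc_k^\alpha\le L.\tag{3}$$
To see this, define $b_n$ by $\boldsymbol P(f(x)>b_n)=2^{-n}$. Then $b_n/n\to\beta_c$, and the points $f(x)-b_n$ converge to a Poisson process of intensity $\beta_ce^{-\beta_cu}du$ [12]. This gives the first inequality and the tightness of $f(x^*)-b_n$. For finite $n$ the intensity is at most $Ce^{-ub_n/n}$. The sum of $e^{\alpha\beta u}$ over the points $u$ below any fixed level therefore has bounded expectation, which gives the second inequality.

We fix values satisfying (3). It suffices to prove convergence w.h.p. over the ordering. From $c_K^\alpha\le L/K$ we get $\sum_{k>K}c_k^2\le CK^{-2\gamma}$.

Let $K_1=\lfloor n^{1/10}\rfloor$ and $K_2=\lceil n^{2/\gamma}\rceil$. By Hoeffding's inequality, w.h.p.,
$$|x^k\cdot x^l|\le n^{3/5}\qquad(k<l\le K_2).\tag{4}$$
Also w.h.p., for $K\in\{K_1,K_2\}$ and all nonempty $A\subseteq\{1,\dots,n\}$,
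$$\Big|\sum_{k>K}c_k\prod_{i\in A}x_i^k\Big|\le CK^{-\gamma}\sqrt{|A|\log n}.\tag{5}$$
Indeed, as $k$ varies, the products form a uniform balanced vector of signs. We can generate it by pairing the indices at random and orienting the pairs independently. Given the pairing, Hoeffding's inequality bounds the probability that (5) fails by $2n^{-4|A|}$, and we sum over $A$.

Changing the signs of coordinates preserves (4) and (5), so we assume $x^1=\mathbf 1$. Set
$$\Pi_k=\prod_i(1+p_ix_i^k),\qquad P=\sum_kc_k\Pi_k,\qquad B_K=\sum_{k>K}c_k\Pi_k.$$
After a linear change of time, the system is $np_i'=(\lambda^2-p_i^2)\,\partial_iP$.

The sums in (5) are the coefficients of the polynomial $B_K$. Hence
$$|\partial_iB_K|\le CK^{-\gamma}\sqrt{\log n}\,(1+\|p\|_1)\prod_j(1+|p_j|).\tag{6}$$
If all $p_j\ge-1/2$ and the negative part of $p$ has bounded $\ell_1$ norm, the last product is $O(\Pi_1)$.

### 3.2 Leaving the Center

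Define $a_k(t)=\int_0^tc_k\Pi_k$, and define the error $u(t)$ by
$$np=\sum_{k\le K_1}a_kx^k+u.$$
Consider the largest interval $[0,t_1]$ on which
$$a_1\le\log^2n,\quad t\le1+\frac1{2L},\quad a_k\le7Lc_k\ \ (2\le k\le K_1),\quad \|u\|_\infty\le n^{-\gamma/20}.\tag{7}$$

On this interval, $\sum_{k\le K_1}a_k=O(n^{1/10})$ and $\|p\|_\infty=O(n^{-9/10})$. By (4), the Gram matrix of the vectors $x^k/\sqrt n$, $k\le K_1$, has norm $1+o(1)$. Thus $\|np-a_1\mathbf 1\|_2=O(\sqrt n)$, and
$$\|p-a_1\mathbf 1/n\|_1=O(1).\tag{8}$$

Again by (4), $\log\Pi_k=p\cdot x^k+O(\|p\|_2^2)=a_k+o(1)$, uniformly in $k\le K_1$. Therefore $a_k'=(1+o(1))c_ke^{a_k}$, which integrates to
$$e^{-a_k}=1-(1+o(1))\,c_kt.$$
For $k=1$ this gives $t\le1+o(1)$. For $k\ge2$ the right-hand side is at least $1/(3L)$, so $a_k\le6Lc_k$.

Finally, (6), (8) and $a_1'=\Pi_1$ give
$$|u_i'|\le Cn^{-9/10}\sum_{k\le K_1}a_k'+Cn^{-\gamma/10}(\log n)^3a_1'.$$
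Since $\|u(0)\|_\infty\le1/n$, we get $\|u\|_\infty=O(n^{-\gamma/10}\log^5n)$.

The last three conditions in (7) are thus strict at $t_1$, and so $a_1(t_1)=\log^2n$. We write $p^\circ=p(t_1)$.

### 3.3 Reaching the Vertex

Let $p\in\Delta$ satisfy $p\ge p^\circ$ in every coordinate. Then $\partial_i\Pi_1\ge\Pi_1/2\ge1/2$. For $2\le k\le K_2$, the ratio
$$\frac{|\partial_i\Pi_k|}{\partial_i\Pi_1}=\prod_{j\ne i,\ x_j^k=-1}\frac{1-p_j}{1+p_j}$$
is at most its value at $p^\circ$. By (4) and (8), that value is at most $\exp(-\frac12\log^2n)$, so the sum of these ratios is $o(1)$. By (6) and (8), $|\partial_iB_{K_2}|=o(\Pi_1)$.

Hence $\partial_iP\ge1/4$ for all $i$ throughout this region. The solution stays in the region and every coordinate increases to $\lambda$. This proves Theorem 1(a). $\square$

## 4 Linear Queries

A *linear method* with $Q\ge1$ queries chooses $Q$ vectors $a\in\mathbf R^S$ one after the other and receives the exact numbers $\sum_xa(x)g(x)$. It then returns a string $\hat x$. Each choice may depend measurably on the previous answers and on randomness independent of $f$. Any value or partial derivative of $J$ costs one query.

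**Theorem 2.** *Let $\beta,\varepsilon>0$. For large $n$, every linear method with $Q$ queries satisfies*
$$\boldsymbol P\big(f(\hat x)\ge(2\beta+\varepsilon)n\big)\le Qn^{10}e^{-\varepsilon^2n/2}+e^{-n}.$$

*Proof.* We may assume that the method is deterministic, and we add a last query which reads $g(\hat x)$.

We first find Gaussian noise inside $g$. Let $\psi$ be the density of $g(x)$, and set
$$m=e^{2\beta^2n},\qquad s=m/n^2,\qquad \pi=1/(n^3m).$$
On $[m/2,2m]$ we have $\psi\ge c/(m^2\sqrt n)$. So $\psi$ is a mixture in which $\mathcal N(m,s^2)$, conditioned on this interval, has weight $\pi$. Removing the conditioning changes the law of $g$ by at most $e^{-n^3}$ in total variation. In the modified law, each string belongs to a set $W$ independently with probability $\pi$, and the values on $W$ are independent $\mathcal N(m,s^2)$.

Let $\boldsymbol P_{x,v}$ be the modified law conditioned on $x\in W$, with the mean of $g(x)$ changed from $m$ to $v$. Let $H=e^{\beta(2\beta+\varepsilon)n}$. As $\psi$ decreases on $[1,\infty)$, it is bounded on $[H,\infty)$ by three times the convolution of $\psi\mathbf 1_{[H/2,\infty)}$ with $\mathcal N(0,s^2)$. Hence
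$$\boldsymbol P(\hat x=x,\ g(x)\ge H)\le3\int_{H/2}^\infty\psi(v)\,\boldsymbol P_{x,v}(\hat x=x)\,dv+3e^{-n^3}.\tag{9}$$

We condition on $W$ and on the values outside $W$. Restrict the queries to $W$ and orthonormalize them, discarding the redundant ones. We obtain vectors $b^k$, each determined by the earlier answers. The answers are equivalent to $Y_k=b^k\cdot(g-m\mathbf 1)/s$. Under $\boldsymbol P_{x,v}$, given the past, $Y_k$ is Gaussian with variance one and mean $b^k_x(v-m)/s$.

Let $T_x$ be the first $k$ such that $\sum_{l\le k}(b_x^l)^2>(s/(nv))^2$. If $\hat x=x$, this sum reaches one, so $T_x<\infty$. The event $T_x=k$ is determined by $Y_1,\dots,Y_{k-1}$.

Consider the log-likelihood ratio of $\boldsymbol P_{x,v}$ to $\boldsymbol P_{x,m}$ for the answers preceding $T_x$. Under $\boldsymbol P_{x,v}$, it is a martingale with conditionally Gaussian increments of total variance at most $n^{-2}$, plus half that variance. It exceeds one with probability at most $e^{-n^2/4}$. Therefore
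$$\boldsymbol P_{x,v}(\hat x=x)\le e\,\boldsymbol P_{x,m}(T_x<\infty)+e^{-n^2/4}.$$

Since $\sum_k\sum_{x\in W}(b_x^k)^2\le Q+1$, at most $(Q+1)(nv/s)^2$ strings of $W$ have $T_x<\infty$. Taking expectations,
$$\sum_x\boldsymbol P_{x,m}(T_x<\infty)\le\frac{(Q+1)n^2v^2}{\pi s^2}=(Q+1)\,n^9\,\frac{v^2}m.$$
We sum (9) over $x$. The density $\psi(v)v^2/m$ is that of $e^{\beta F}$ with $F\sim\mathcal N(2\beta n,n)$. Its integral over $[H/2,\infty)$ is $O(e^{-\varepsilon^2n/2})$, and the theorem follows. $\square$

In particular, consider the recurrence $p\leftarrow p+\alpha_t(\boldsymbol E_\nu(x)-p)$, from any fixed initial point and with learning rates chosen from the past queries. Each step costs $n+1$ queries. W.h.p., it cannot return a string of value $(2\beta+\varepsilon)n$ or more within $e^{o(n)}$ steps.

## 5 Weak Selection

### 5.1 Introduction and Notations

Theorem 2 does not apply directly to (2). A solution runs for an infinite time, and near a singular point it can amplify an arbitrarily small influence of $x^*$. We show that a solution is trapped once it comes near a vertex, and that until then it leaves singular points quickly. A linear method can then follow it.

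We work under the assumptions of Theorem 1(b). W.h.p. $\max f\le\beta_cn$, so that $\max g\le2^n$. The variance of $J(0)$ is $o(\bar g^2)$, and $J(p(0))\ge(1-n^{-2})^nJ(0)$. We may therefore assume
$$\max g\le2^n,\qquad J(p(t))\ge\bar g/2\quad\text{for all }t\ge0.\tag{10}$$

For $y\in S$, let $d(p,y)=\sum_i(1-p_iy_i)/2$. This is the Hamming distance when $p$ is a string, and its expectation under $\mu_p$ in general. We fix $\rho_0>0$ such that Hamming balls of radius $\rho_0n$ have at most $e^{\zeta n}$ points, where $\zeta=\min(\beta^2/18,\varepsilon^2/8)$.

### 5.2 Neighborhoods of Vertices

**Lemma 1.** *There is a constant $\eta>0$ such that, w.h.p., the following holds for all $y\in S$. If $d(p(t_0),y)\le6\eta n$, then $\mu_{p(t)}\{x:d(x,y)>\rho_0n\}\le4^{-n}$ for all $t\ge t_0$.*

*Proof.* Call $x$ high if $g(x)\ge\bar g/n$. This has probability at most $e^{-\beta^2n/9}$. By a union bound, w.h.p. no ball of radius $\rho_0n$ contains more than $K=\lceil18/\beta^2\rceil$ high strings.

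Choose $\rho_0>\rho_1>\dots>\rho_{K+1}=\eta>0$ with $(6e\rho_{j+1}/\rho_j)^{\rho_j}\le1/4$. By Chernoff's bound,
$$d(p,y)\le6\rho_{j+1}n\quad\Longrightarrow\quad\mu_p\{x:d(x,y)>\rho_jn\}\le4^{-n}.\tag{11}$$
Given $y$, some annulus $\rho_{j+1}n<d(x,y)\le\rho_jn$ contains no high string. Let $\rho=\rho_{j+1}$. We show that $d(p,y)$ has a negative derivative whenever it equals $6\rho n$. The lemma then follows from (11).

At such a point, strings with $d(x,y)>\rho n$ contribute at most $\bar g/n+2^{-n}$ to $J$. By (10), their mass under $\nu$ is at most $3/n$. Let $\nu_i=\nu(x_i\ne y_i)$ and $w_i=\mu_p(x_i\ne y_i)$. Then $\sum_i\nu_i\le\rho n+3$.

Fewer than $2\rho n$ indices have $w_i>1-2\kappa$. Otherwise the strings with $d(x,y)\le\rho n$ would contribute at most $4^n(2\kappa)^{\rho n}=o(1)$ to $J$, contradicting (10).

Equation (2) reads $w_i'=J\omega_i(\nu_i-w_i)$, where $\omega_i=(\lambda^2-p_i^2)/(1-p_i^2)\in[0,1]$. We have $\omega_i\ge1/2$ when $2\kappa\le w_i\le1-2\kappa$. Hence
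$$\frac1J\sum_iw_i'\le\rho n+3-\tfrac12(6\rho n-2\rho n-2\kappa n)<0.\qquad\square$$

### 5.3 Criterion Expansion

Call a coordinate *free* if $|p_i|\le1-\eta$. Let $\mathcal M$ be the set of $p\in\Delta$ with $J(p)\ge\bar g/2$ and at least $\eta n$ free coordinates. A point of the trajectory with $\min_yd(p,y)\ge\eta n$ belongs to $\mathcal M$.

Let $R=e^{\delta n}$, for a small constant $\delta>0$, and let $r=R^{-2}$. Let $D(p,r)$ be the complex polydisc of center $p$ and radius $r$. Since $nr/\kappa\to0$,
$$\tfrac12\mu_q(x)\le|\mu_z(x)|\le2\mu_q(x)\qquad(q\in\Delta,\ z\in D(q,4r)).\tag{12}$$
We measure the local size of the criterion by
$$\sigma(p)=\min_{b\in\{0,\bar g\}}\ \sup_{D(p,r)}|J-b|.$$
Cauchy's estimates bound the derivatives of $J$ near $p$ from above in terms of $\sigma(p)$. The next lemma is a converse.

**Lemma 2.** *There are $C_0,\delta_0>0$, depending only on $\beta$ and $\eta$, such that for $\delta\le\delta_0$, w.h.p., every $p\in\mathcal M$ has free coordinates $i\ne j$ with*
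$$|\partial_{ij}J(p)|\ge\max\big(R^{-C_0}\sigma(p),\,R^{-2n}\big).$$

*Proof.* Take a grid of at most $R^{3n}$ points of $\Delta$ such that every $p\in\Delta$ lies in $D(q,r)$ for some grid point $q$. For each $q$, let $c_x=\mu_q(x)g(x)$ and define the deterministic number $s=s(q)$ by
$$\sum_x\boldsymbol E\min(1,c_x^2/s^2)=R.\tag{13}$$
Each $c_x$ exceeds $(\kappa/2)^n$ with probability at least $1/2$, so $s\ge R^{-n}$.

*Small terms.* Except with probability $e^{-R/3}$, at most $2R$ of the $c_x$ exceed $s$. Let $J_s(z)=\sum_x\mu_z(x)g(x)\mathbf 1_{c_x\le s}$, and expand it in the variables $(z_i-q_i)/\kappa$. Each of its $2^n$ coefficients is a sum of independent terms bounded by $s$, with total variance at most $Rs^2$. By Bernstein's inequality, it is within $Rs$ of its mean except with probability $2e^{-R/4}$. Thus, w.h.p., for all $q$,
$$|J_s-\boldsymbol EJ_s|\le2Rs\quad\text{on }D(q,4r).$$

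*Centering.* Let $U=\sum_x\boldsymbol E(c_x\mathbf 1_{c_x>s})$ and $V=\bar g-U$. By (12), $|\boldsymbol EJ_s|\le2V$ and $|\boldsymbol EJ_s-\bar g|\le2U$ on $D(q,4r)$. We claim that
$$\min(U,V)\le R^2s.\tag{14}$$

Let $\Lambda=\log\mu_q(x)+\beta F$, where $x\sim\mu_q$ and $F\sim\mathcal N(\beta n,n)$ are independent. For any interval $I$, we have $\boldsymbol P(\Lambda\in I)=\bar g^{-1}\sum_x\boldsymbol E(c_x\mathbf 1_{\log c_x\in I})$. The indicator of $\Lambda>\log s$ thus has variance $UV/\bar g^2$.

Changing one bit of $x$ changes $\Lambda$ by at most $\ell=\log(2/\kappa)=o(n)$. A standard Gaussian tail is bounded by a constant times the density. So the variance of the indicator given $x$ is at most $C\sqrt n\,\boldsymbol P(|\Lambda-\log s|\le1\mid x)$. The Efron–Stein inequality and (13) now give
$$\frac{UV}{\bar g^2}\le Cn\,\boldsymbol P(|\Lambda-\log s|\le\ell)\le Cn\,\frac{se^\ell}{\bar g}\sum_x\boldsymbol P(c_x\ge se^{-\ell})\le Cn\,e^{3\ell}\,\frac{Rs}{\bar g}.$$
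As $\max(U,V)\ge\bar g/2$, this proves (14). We set $b=\bar g$ if $U\le R^2s$, and $b=0$ otherwise.

*Large terms.* Let $\eta'=\eta^5/32$, $a=4/\eta'$ and $A=3a+13$. We choose a level $s_1\ge s$ such that $\sum_x\boldsymbol P(c_x>s_1)\le R^{-a}$.

1. If $U\le R^As$, we take $s_1=R^{A+a}s$ and use Markov's inequality.
2. Otherwise $b=0$ and $s<\bar gR^{-A}$, and we take $s_1=\bar gR^{-10}$. The Gaussian tail satisfies $\boldsymbol P(g(x)>uv)\le u^{-1/3}\boldsymbol P(g(x)>v)$ for $u\ge1$ and $v\ge e^{\beta^2n/3}$. Provided $A\delta\le\beta^2/6$, we can apply this with $u=R^{3a+3}$ and $v=\bar gR^{-A}/\mu_q(x)$, and conclude by (13).

The set $\Gamma=\{x:c_x>s_1\}$ has more than $\eta'n$ elements with probability at most $R^{-a\eta'n}=R^{-4n}$. Altogether, w.h.p., for all $q$ and all $z\in D(q,4r)$,
$$J(z)=b+\sum_{x\in\Gamma}\mu_z(x)g(x)+O(R^2s_1),\qquad|\Gamma|\le\eta'n.\tag{15}$$
Now let $p\in\mathcal M\cap D(q,r)$ and $M=\max_xc_x$. We distinguish two cases.

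*Case $M\ge R^7s_1$.* Here $\sigma(p)\le3nM$. Let $n'\ge\eta n$ be the number of free coordinates, and restrict the vectors $\xi(x)$ of (1) to them. Their entries have modulus between $1/2$ and $1/\eta$. Let $y$ maximize $\mu_pg$ on $\Gamma$, and let $M'\ge M/2$ be the maximum. Then
$$\sum_{i\ne j}\xi_i(y)\xi_j(y)\sum_{x\in\Gamma}\mu_p(x)g(x)\xi_i(x)\xi_j(x)\ \ge\ M'\big(\|\xi(y)\|_2^4-|\Gamma|\,n'\eta^{-4}\big)\ \ge\ \frac{M'n'^2}{32}.$$
The first inequality holds because, once the terms $i=j$ are included, each $x$ contributes a square.

So some second derivative of the sum in (15), in two free coordinates, has modulus at least $cM$. Those of the remainder are $O(R^6s_1)=O(M/R)$. Since $M\ge s$, the lemma holds at $p$.

*Case $M<R^7s_1$.* The second choice of $s_1$ is excluded, since (15) would give $J(p)<\bar g/2$. Hence $|J-b|\le R^Bs$ on $D(q,4r)$, where $B=A+a+8$. It suffices to find free $i\ne j$ with $|\partial_{ij}J(p)|\ge s/R$, and to take $C_0=B+1$.

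Move $p$ to the nearest point $\tilde p$ of a grid of mesh $R^{-B-8}$. By Cauchy's estimates, second derivatives change by at most $s/R$. Let $I$ be a set of $k=\lceil n^{2/3}\rceil$ coordinates that are free for $p$. There are $R^{O(n)}$ triples $(q,\tilde p,I)$ with $\tilde p\in D(q,2r)$ and $|\tilde p_i|\le1-\eta/2$ on $I$. Since $k^2/n\to\infty$, it is enough to prove, for each fixed triple,
$$\boldsymbol P\Big(\max_{i\ne j\in I}|\partial_{ij}J(\tilde p)|\le2s/R\Big)\le R^{-k(k-1)/6}.\tag{16}$$

For $u\in\{-1,1\}^I$, let
$$X_u=\sum_{x:\,x_I=u}g(x)\prod_{j\notin I}\frac{1+\tilde p_jx_j}2.$$
These variables are independent and identically distributed. The coefficient of $g(x)$ is at least $\mu_q(x)/2$.

We use Esseen's inequality [6]. If the $Y_l$ are independent, with independent copies $Y_l'$, then $\sum_lY_l$ falls in any given interval of length $s$ with probability at most
$$C\Big(\sum_l\boldsymbol E\min\big(1,(Y_l-Y_l')^2/s^2\big)\Big)^{-1/2}.$$
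Given $g(x)$, an independent copy differs from it by at least $g(x)/2$ with probability at least $1/2$. By (13), the sum above is at least $2^{-k}R/32$ for each $X_u$. So $X_u$ falls in any interval of length $s$ with probability at most $R^{-1/3}$.

Let $\mu_I$ be the marginal of $\mu_{\tilde p}$ on $I$. The derivatives in (16) form the vector $\mathsf AX$, where $\mathsf A$ has $\binom k2$ rows and $\mathsf A_{ij,u}=\mu_I(u)\xi_i(u)\xi_j(u)$. The functions $\xi_i\xi_j$ are orthogonal in $L^2(\mu_I)$, with norms at least one. The least singular value of $\mathsf A$ is therefore at least $(\eta/4)^{k/2}$.

Choose $\binom k2$ columns forming a square matrix $\mathsf A_0$ of largest absolute determinant. By Cramer's rule, the entries of $\mathsf A_0^{-1}\mathsf A$ are bounded by one, so $\|\mathsf A_0^{-1}\|=e^{O(k)}$. Given the other variables, the event in (16) confines each of the chosen $X_u$ to a fixed interval of length $e^{O(k)}s/R\le s$. This proves (16). $\square$

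### 5.4 Escape from Singular Points

Set
$$\tau=R^{C_0+2},\qquad r_1=R^{-C_0-9},\qquad\gamma=r_1^2/(4\tau),\qquad N=\lceil R/\gamma\rceil.$$
Call a point $p\in\mathcal M$, interior to $\Delta$, *stalled* if the solution starting at $p$ increases $J$ by less than $\gamma\sigma(p)$ in time $\tau/\sigma(p)$.

We cut the trajectory into *stages*. Let $p^0=p(0)$. As long as $p^k$ is in $\mathcal M$ and is not stalled, let $p^{k+1}$ be the point of the trajectory where $J=J(p^k)+\gamma\sigma(p^k)$. The stage from $p^k$ to $p^{k+1}$ lasts at most $\tau/\sigma(p^k)$.

Since $J'=\|\phi'\|_2^2$, the length of a stage in the variables $\phi$ is at most $\sqrt{\gamma\tau}=r_1/2$. The same bound holds for the solution from a stalled point $p$ during time $\tau/\sigma(p)$.

**Lemma 3.** *W.h.p., no $p^k$ is stalled, and $p^k\notin\mathcal M$ for some $k\le N$.*

*Proof.* We fix $f$ satisfying (10) and Lemma 2, and use only the randomness of $p(0)$.

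*Number of stages.* On $\mathcal M$ we have $R^{-3n}\le\sigma\le2^{n+1}$, which leaves $O(n^2)$ dyadic ranges $[\Sigma,2\Sigma)$ for $\sigma$. For one range and one value of $b$, the numbers $J(p^k)$ are within $2\Sigma$ of $b$ and at least $\gamma\Sigma$ apart. Hence there are $O(n^2/\gamma)\le N$ stages.

During a stage, or a stall that follows the last stage, each $\theta_i$ changes by at most $2R^2\tau$. All of them therefore take place in a box $\|\theta\|_\infty\le\Theta=R^{O(1)}$, before a time $T=e^{O(n^2)}$.

*An unstable direction.* Let $p$ be stalled and $\sigma=\sigma(p)$. Let $B_p$ be the Euclidean ball of radius $r_1$ around $p$ in the variables $\phi$. On $B_p$, Cauchy's estimates show that the Hessian of $\tilde J/\sigma$ has norm at most $R^5$ and Lipschitz constant at most $R^7$. Let $\mathsf H$ be its value at the center.

The gradient of $\tilde J/\sigma$ has norm at most $\sqrt{\gamma/\tau}$ somewhere in $B_p$, so it is $O(R^{-C_0-4})$ at the center. For the coordinates $i,j$ of Lemma 2, it follows that
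$$|\mathsf H_{ij}|\ge\tfrac\eta2R^{-C_0},\qquad \mathsf H_{ii}=-\tan\phi_i\ \partial_i\tilde J/\sigma=O(R^{-C_0-4}),$$
and likewise for $\mathsf H_{jj}$. There is thus a unit vector $u_0$ in the $(i,j)$ plane with $u_0^T\mathsf Hu_0\ge R^{-C_0-1}$.

*Separation of solutions.* Let $Z_p$ be the set of points whose solution stays in $B_p$ for time $\tau/(4\sigma)$. Take two points of $Z_p$ whose difference is parallel to $u_0$. With time measured in units of $1/\sigma$, the difference $h$ of their solutions satisfies
$$h'=(\mathsf H+\mathsf E(t))h,\qquad\|\mathsf E\|\le R^{-C_0-2}.$$
Let $u=h/\|h\|_2$, $\chi=u^T\mathsf Hu$ and $w=\mathsf Hu-\chi u$. Then
$$\chi'=2\|w\|_2^2+2w^T\mathsf Eu\ge-\|\mathsf E\|^2/2.$$
Up to time $\tau/4$, we deduce $(\log\|h\|_2)'\ge\chi-\|\mathsf E\|\ge R^{-C_0-1}/2$. As $\|h\|_2\le2r_1$, this forces $\|h(0)\|_2\le e^{-R/8}$.

Every line parallel to $u_0$ thus meets $Z_p$ in a set of diameter at most $e^{-R/8}$. In the free coordinates $i$ and $j$, the derivative $d\theta/d\phi$ is bounded on $B_p$. By Fubini's theorem, the part of $Z_p$ in the box has $\theta$-volume at most $C(2\Theta)^ne^{-R/8}$.

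*Conservation of volume.* For each dyadic range of $\sigma$, take a maximal set of stalled points that is $r_1/2$-separated in the variables $\phi$. This gives $e^{O(n^2)}$ points in all. Let $Z$ be the union of their sets $Z_p$, intersected with the box.

Suppose some $p^k$ is stalled. It lies within $r_1/2$ of a chosen point $p$ of the same range, so its solution stays in $B_p$ for time $\tau/(2\sigma(p))$. The trajectory then spends a time at least $\tau/(4\sigma(p))\ge2^{-n}$ in $Z$ before $T$.

The flow preserves $d\theta$. The initial points for which this happens therefore have $\theta$-volume at most
$$2^n\,T\,\mathrm{vol}(Z)\le e^{O(n^2)-R/8}.$$
The density of $\theta(0)$ is at most $r_0^{-n}=\exp(e^{o(n)})$, so their probability tends to zero. $\square$

### 5.5 Following the Trajectory

**Lemma 4.** *There is a linear method which, given $p(0)$, makes at most $R^{C_1}$ queries and w.h.p. returns a string $y$ such that $d(p(t),y)\le3\eta n$ for some $t$. The constant $C_1$ depends only on $C_0$.*

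*Proof.* Let $N'=\lceil2N\tau R^{C_0+11}\rceil$ and $L=2N'$. The method starts from $z^0=p(0)$. At step $k$, if $d(z^k,y)\le2\eta n$ for some $y$, it returns $y$. Otherwise it queries the second derivatives at $z^k$ and sets
$$h_k=R^{-C_0-6}\big/\max_{i\ne j}|\partial_{ij}J(z^k)|.$$
It then computes the Taylor polynomial of degree $L$ of the solution of (2) starting at $z^k$, and lets $z^{k+1}$ be its value at time $h_k$. It returns an arbitrary string if $N'$ steps have been made or if a denominator vanishes.

Once the Taylor coefficients up to order $l$ are known, (2) expresses each component of the next one as a known linear form in $g$. A step thus costs at most $n^2+nL$ queries, and the total is at most $R^{C_1}$.

Let $t_k=h_0+\dots+h_{k-1}$. We show by induction that
$$\|z^k-p(t_k)\|_\infty\le(2^k-1)2^{-L}.$$
This bound is at most $2^{-N'}$, which is smaller than any fixed power of $1/R$.

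If the method does not stop at step $k$, then $\min_yd(p(t_k),y)>\frac32\eta n$, so $p(t_k)\in\mathcal M$. With $\sigma=\sigma(p(t_k))$, Lemma 2 gives $h_k\le2R^{-6}/\sigma$. On $D(p(t_k),r/2)$, the vector field is $O(R^2\sigma)$ and has Lipschitz constant $O(nR^4\sigma)$. The solutions from $z^k$ and $p(t_k)$ are therefore holomorphic for complex times of modulus up to $2h_k$, and they move by $O(R^{-4})$. Their distance at most doubles, and the Taylor remainder at $h_k$ is at most $2^{-L}$. This completes the induction. It also shows that $p(t)\in\mathcal M$ on $[t_k,t_{k+1}]$.

It remains to count the steps. As long as the method runs, the trajectory stays in $\mathcal M$, so each $t_k$ falls in one of the stages of Lemma 3. If that stage starts at $p^j$, then $z^k\in D(p^j,r/2)$, and Cauchy's estimates give $h_k\ge R^{-C_0-11}/\sigma(p^j)$. Each stage thus contains at most $\tau R^{C_0+11}+1$ of the times $t_k$. The method stops before $N'$ steps, with a string as required. $\square$

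*Proof of Theorem 1(b).* The constants $\rho_0,\eta,C_0,C_1$ do not depend on $\delta$. We choose $\delta\le\delta_0$ with $C_1\delta\le\varepsilon^2/8$.

Run the method of Lemma 4. Then query every string within distance $\rho_0n$ of $y$ and return the best one. This is a linear method with at most $2e^{\varepsilon^2n/8}$ queries. By Theorem 2, w.h.p. all strings of that ball have value less than $(2\beta+\varepsilon)n$. By Lemma 1, $\mu_{p(t)}$ gives mass at most $4^{-n}$ to the complement of the ball for all large $t$. $\square$

## 6 Other Convergence Issues

We have not proved Theorem 1(b) for $\kappa=0$ or for $p(0)=0$. The margins are used in Lemma 2, where they prevent a very large value from being hidden behind a nearly fixed coordinate. The random initial point is used in Lemma 3. Without these assumptions, our negative result is the statement on discretizations that follows Theorem 2. We have also left open the critical case $\beta=\beta_c/2$.

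Below the threshold, (10) shows that $\nu$ is always concentrated on strings of value at least $\beta n/2-O(\log n)$. We conjecture that the value reached from the center is in fact $(2\beta+o(1))n$.

This value can be approached from other initial points. Take $\kappa=0$ and start at the center of a face of dimension $\lfloor an\rfloor$, where $\beta_c\sqrt a<2\beta$. After rescaling, the restriction to this face is a random energy model whose parameter tends to $\beta/\sqrt a>\beta_c/2$. By Section 3, the solution converges w.h.p. to the best string of the face, of value $(\beta_c\sqrt a+o(1))n$. Its ratio to $2\beta n$ can be made as close to one as we wish.

These results concern exact expectations, that is, an infinite population. They do not give an efficient sampling algorithm, since a method that evaluates $f$ at only $e^{o(n)}$ strings finds values $o(n)$.

## 7 Conclusion

On the random energy model, global convergence of selection learning has a threshold at half the freezing parameter, in the sense of Theorem 1. Regularity of the landscape is therefore not necessary for the Bernoulli system to succeed. Section 3 uses only the random placement of the values and condition (3), so it applies equally to reinforcement learning on any randomly placed positive values satisfying (3). It remains to find the exact value reached below the threshold, and to learn how the threshold moves when neighboring strings have correlated values.
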